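# HARDNESS AND DIVERSITY SELECT NEAR-OPTIMAL TRAINING SETS FOR LABEL PROPAGATION ON EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curriculum methods choose samples by hardness and diversity, in the hope of finding a training set nearly as good as the best one. We prove that this is possible when the student is label propagation on an arbitrary weighted graph and the teacher knows the graph and all labels. Our teacher is deterministic, runs in polynomial time, and alternates submodular maximization with reweighting around the hardest samples. For any $N$, it selects $O(N/\varepsilon)$ samples whose largest error over the pool is within a factor $2+\varepsilon$ of that of the best $N$ samples. If training labels may be refitted, the factor is $1+\varepsilon$, and the size $N/\varepsilon$ is then optimal up to a constant unless P = NP. With labels refitted in $[0,1]$, the same size gives additive error $\varepsilon$ for every convex objective that is 1-Lipschitz in the maximum norm, including top-$k$ losses. None of these size or error bounds depends on the pool size, a dimension or a condition number. We also give a nested curriculum whose root mean squared error falls exponentially in the number of samples, down to a constant times the best maximum error of $N$ samples. Selection by hardness alone can need linearly many samples where one suffices, and label-independent selection cannot beat a power law.

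## 1 INTRODUCTION

In curriculum learning (Bengio et al., 2009), a teacher decides which samples a student sees at each stage of training. Self-paced learning bases this decision on the student's losses (Kumar et al., 2010), and later work adds a reward for diversity (Jiang et al., 2014). Minimax curriculum learning (MCL) (Zhou & Bilmes, 2018) turns the two criteria into a game on a pool $V$,

$$\min_{w}\ \max_{A\subseteq V,\ |A|\le k}\ \sum_{i\in A}L\big(y_i,f(x_i,w)\big)+\lambda F(A),\tag{1}$$

where $F$ is a submodular measure of diversity. The game is played repeatedly, and the selection moves from broad coverage towards the regions where the student fails. Experiments show that good models can be trained in this way on few distinct samples.

The theory of MCL, like later work on convex-submodular games (Adibi et al., 2022), describes how accurately Eq. (1) can be solved. It leaves open the question that motivates Eq. (1): *can hardness and diversity find a training set that competes with the best training set for the given data?*

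Several fields study versions of this question. In machine teaching, Dasgupta et al. (2019) approximate the smallest teaching set of a consistent learner, with a factor that grows with the logarithms of the sizes of the pool and the hypothesis class. Hanneke et al. (2025) ask how well the best small subset can serve a fixed regression rule. Sorscher et al. (2022) argue, from a statistical mechanics analysis of the perceptron, that good pruning can replace power-law learning curves by exponential ones. The relative value of difficulty and coverage remains under empirical study (Pandia et al., 2026).

For kernel interpolation, the closest results concern greedy rules that combine the residual with the posterior variance (Wenzel et al., 2023; Santin et al., 2023). They give rates over a smoothness class, rather than a comparison with the best subset for the target at hand. Such comparisons are the subject of sparse approximation. There, the known overheads depend on a restricted condition number or on the size of the optimal coefficients (Natarajan, 1995; Shalev-Shwartz et al., 2010; Axiotis & Sviridenko, 2020). Both can be arbitrarily large for graph kernels. For general dictionaries, the problem is hard even to approximate (Foster et al., 2015).

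We study label propagation (Zhu et al., 2003), a standard nonparametric student. Earlier guarantees for choosing labeled vertices concern label-independent criteria, based on cuts (Guillory & Bilmes, 2009; Cesa-Bianchi et al., 2010) or on posterior covariance (Ma et al., 2013). The label-dependent problem also arises in diffusion-based image compression, where pixels and their stored values are optimized heuristically (Mainberger et al., 2011). We know of no earlier constant-factor guarantee against the best training set on general graphs.

### 1.1 Our Approach

Label propagation predicts at a sample by running a random walk until it meets the training set. Our teacher follows these walks. If the student is much worse than it would be on some unknown set $Z$, then walks from its hardest samples must often pass through $Z$ before they meet the current training set. The teacher raises the weights of the samples on these walks. It then chooses a diverse training set, meaning one that stops every walk before it has collected much weight in expectation. The weight of $Z$ therefore grows faster than the total weight, which cannot continue for long.

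Let $\sigma_N$ be the smallest maximum error attainable with $N$ training samples, even if their labels can be chosen freely. We prove the following.

- **Instance optimality (Theorem 2).** The teacher finds at most $320N/\varepsilon$ samples with maximum error at most $(1+\varepsilon)\sigma_N$ after their labels are refitted, and at most $2(1+\varepsilon)\sigma_N$ with their true labels. An additive version holds for convex Lipschitz objectives with labels refitted in $[0,1]$.
- **Exponential learning curve (Theorem 3).** A randomized nested curriculum with $T$ batches of size $b\ge320N$ has root mean squared error at most $20\sigma_N+(80N/b)^{T/2}\|y\|_\infty$.
- **Lower bounds (Section 3).** For error $(1+\varepsilon)\sigma_N$, the overhead $1/\varepsilon$ is necessary unless P = NP. Neither hardness nor label-independent diversity suffices alone.

Reweighting against small nets is due to Clarkson (1993) and Brönnimann & Goodrich (1995), who used it for geometric covering. We add two ingredients. One is the link between the student's optimality certificate and the walks that hit $Z$. The other is that every Markov chain has nets of linear size (Theorem 1), which removes all logarithms from the size bound.

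Our teacher differs from Eq. (1) in that hardness enters through weights inside the submodular function. It reads all labels, so the results concern training set size and not annotation cost. We make no claim about neural students.

## 2 A MINIMAX CURRICULUM FOR LABEL PROPAGATION

Let $V$ be a pool of $n\ge2$ samples with labels $y\in\mathbb R^V$. Let $P$ be any nonnegative $V\times V$ matrix with row sums at most one. It defines a walk $X_0,X_1,\dots$, which is killed with the missing probability. For $S\subseteq V$, let $\tau_S$ be the first time $s\ge0$ with $X_s\in S$, or $\infty$ if there is none. Trained on $S$ with labels $v$, the student predicts

$$(H_Sv)(x)=\mathbb E_x\big[v(X_{\tau_S});\ \tau_S<\infty\big].\tag{2}$$

This depends only on the values of $v$ on $S$, and agrees with them there. We write

$$R_S=\{X_s:\ s<\tau_S\}$$

for the random set of samples visited strictly before $S$.

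For an undirected graph with edge weights $\omega$ and ground weights $\kappa\ge0$, take $P(x,z)=\omega(x,z)/(\kappa(x)+\sum_{z'}\omega(x,z'))$. On a connected graph with $\kappa=0$, Eq. (2) is the harmonic predictor of Zhu et al. (2003). If the graph Laplacian plus $\operatorname{diag}\kappa$ has an inverse $K$, then Eq. (2) is interpolation with the kernel $K$.

**Proposition 1.** *We have $\|H_Sv\|_\infty\le\|v\|_\infty$, and $H_{S'}H_S=H_S$ whenever $S\subseteq S'$. If $g=H_Zv$, then for every $S$ the function $u=g-H_Sg$ satisfies*

$$u(x)=\mathbb E_x\big[u(X_{\tau_Z});\ \tau_Z<\tau_S\big].\tag{3}$$

Appendix 4.1 contains the proof.

Predictions are scored by a convex function $G:\mathbb R^V\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|_\infty$. For an interval $I$ of allowed training labels, put

$$\operatorname{val}(S)=\min_{v\in I^S}G(H_Sv),\qquad \mathrm{OPT}_N=\min_{|Z|\le N}\operatorname{val}(Z).\tag{4}$$

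We treat two settings together.

- **(U) Uniform error.** Here $G(f)=\|y-f\|_\infty$ and $I=\mathbb R$, and we write $\sigma_N$ for $\mathrm{OPT}_N$. No $N$ samples with their true labels have maximum error below $\sigma_N$.
- **(C) Convex objective.** Here $G$ is arbitrary and $I=[0,1]$. An example is the normalized loss term of Eq. (1), $G(f)=\max_{|A|=k}\frac1k\sum_{x\in A}L(y(x),f(x))$, for any $k$ and any loss that is convex and 1-Lipschitz in the prediction.

Let $f=H_Sv$ attain $\operatorname{val}(S)$. By first-order optimality, there is a *certificate* $\nu\in\partial G(f)$ with

$$\langle\nu,H_Sv'-f\rangle\ge0\quad\text{for all }v'\in I^S.\tag{5}$$

The Lipschitz condition gives $\|\nu\|_1\le1$. The certificate is our measure of hardness. In (U) it is supported on the samples of largest error. For a top-$k$ objective it is supported on samples whose loss is at least the $k$th largest.

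Algorithm 1 is the curriculum. Its subroutine NET is given in Section 2.1.

**Algorithm 1** Minimax curriculum for label propagation

1. **input:** $P$, $G$, $I$, an integer $N\ge1$, and $\varepsilon\in(0,1]$
2. **initialize:** $p_1\equiv1$, $\ \theta=\varepsilon/(10N)$, $\ T=\lceil70N\varepsilon^{-1}\ln n\rceil$
3. **for** $t=1,\dots,T$ **do**
4. &emsp; $S_t\leftarrow\mathrm{NET}(p_t/\|p_t\|_1,\ \theta)$
5. &emsp; train on $S_t$, obtaining the predictor $f_t$ and a certificate $\nu_t$
6. &emsp; $a_t(z)\leftarrow\sum_x|\nu_t(x)|\,\mathbb P_x(z\in R_{S_t})$ for all $z$
7. &emsp; $p_{t+1}(z)\leftarrow p_t(z)\,(1+a_t(z))$ for all $z$
8. **output:** the set $S_t$ with the smallest $G(f_t)$

### 2.1 Submodular Maximization

Let $\Pi$ be a probability law on finite or infinite paths in $V$, not necessarily Markov. Fix a set $S$ and a probability vector $q$ on $V$. Define

$$D(A)=\mathbb E_\Pi\,q(R_{S\cup A}),\qquad F(A)=D(\emptyset)-D(A).\tag{6}$$

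The diversity $F(A)$ is the expected weight that $A$ cuts off from a path. Two samples that intercept the same paths at nearly the same place are worth little more than one.

**Lemma 1.** *$F$ is normalized, monotone and submodular. After $b\ge0$ steps of greedy maximization of $F$, the selected set $A$ satisfies $D(A)\le2/(b+2)$.*

*Proof.* On a fixed path, only the first visited element of $A$ matters. Hence

$$F(A)=\mathbb E_\Pi\max_{z\in A}\big[q(R_S)-q(R_{S\cup\{z\}})\big],$$

where an empty maximum is zero. This is a facility location function, which proves the first claim.

Now fix $A$ and a path. List the elements of $R_{S\cup A}$ in order of first visit, with weights $q_1,\dots,q_m$. Adding the $i$th element to $A$ removes weight $\sum_{j\ge i}q_j$. Adding a random $z\sim q$ therefore removes, on average,

$$\sum_{i\le j}q_iq_j\ \ge\ \tfrac12\,q(R_{S\cup A})^2.$$

Average over paths and apply Jensen's inequality. Some $z$ lowers $D(A)$ by at least $D(A)^2/2$, so the greedy choice does too. Until $D$ vanishes, each step thus raises $1/D$ by at least $1/2$. Since $D(\emptyset)\le1$, the bound follows. □

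Lemma 1 controls an average over starting points. Algorithm 1 needs control from *every* starting point, because the hardest samples are known only after training. Algorithm 2 obtains it by selecting in shrinking regions at increasing density.

**Algorithm 2** NET$(q,\theta)$

1. **initialize:** $B_0=V$, $\ j=0$
2. **while** $B_j\ne\emptyset$ **do**
3. &emsp; $m_j\leftarrow q(B_j)$, $\ \theta_j\leftarrow2^{-j-1}\theta$, $\ b_j\leftarrow\lfloor8m_j/\theta_j\rfloor$, $\ q^{(j)}\leftarrow q(\cdot\mid B_j)$
4. &emsp; obtain $A_j$ by $b_j$ greedy steps on Eq. (6), with $S=V\setminus B_j$, weights $q^{(j)}$, and the walk started from $q^{(j)}$
5. &emsp; $h_j(x)\leftarrow\mathbb E_x\,q(R_{A_j\cup(V\setminus B_j)})$ for $x\in B_j$
6. &emsp; $B_{j+1}\leftarrow\{x\in B_j:\ h_j(x)>\theta_j\}$, then $j\leftarrow j+1$
7. **output:** $\bigcup_jA_j$

**Theorem 1.** *(Linear-size nets for random walks) For every $P$, every positive probability vector $q$ and every $\theta\in(0,1]$, Algorithm 2 stops after $O(\log(2/\theta))$ iterations. Its output $S$ satisfies*

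$$|S|\le\frac{32}{\theta},\qquad\max_{x\in V}\ \mathbb E_x\,q(R_S)\le\theta.\tag{7}$$

*Proof.* The random set in Step 5 lies in $B_j$, where $q=m_jq^{(j)}$. So Lemma 1 gives

$$\sum_{x\in B_j}q(x)h_j(x)\le\frac{2m_j^2}{b_j+2}\le\frac{m_j\theta_j}{4}.$$

By Markov's inequality, $q(B_{j+1})\le m_j/4$. Thus $m_j\le4^{-j}$ and $b_j\le16\cdot2^{-j}/\theta$. Summing over $j$ proves the size bound.

We also have $h_j\le m_j$. Hence $B_{j+1}$ is empty once $4^{-j}\le\theta_j$, which holds for $j\ge\log_2(2/\theta)$.

Put $h(x)=\mathbb E_x\,q(R_S)$. We show by induction on $j$ that

$$h(x)\le\theta_0+\dots+\theta_{j-1}\quad\text{for all }x\notin B_j.\tag{8}$$

For $j=0$ there is nothing to prove. Assume Eq. (8) for $j$, and let $x\in B_j\setminus B_{j+1}$. Let $\rho$ be the hitting time of $A_j\cup(V\setminus B_j)$. Each element of $R_S$ is visited before $\rho$, or else at a time in $[\rho,\tau_S)$. The strong Markov property gives

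$$h(x)\le h_j(x)+\mathbb E_x\big[h(X_\rho);\ \rho<\infty\big].$$

The first term is at most $\theta_j$. In the second, either $X_\rho\in A_j\subseteq S$ and $h(X_\rho)=0$, or $X_\rho\notin B_j$ and Eq. (8) applies. This completes the induction. The last set $B_j$ is empty and $\sum_j\theta_j\le\theta$, so $h\le\theta$ everywhere. □

**Remarks:** Theorem 1 is an analogue of the $\varepsilon$-net theorem (Haussler & Welzl, 1987), with no dimension and no logarithm. Resampling where a first sample fails is an idea of Chazelle & Friedman (1990). Here the Markov property lets the errors of successive rounds add up as a geometric series.

### 2.2 Convergence Analysis

We first show that a suboptimal student directs weight to every training set that is better than its own.

**Lemma 2.** *Let $g=H_Zv$ with $v\in I^Z$. At every stage of Algorithm 1,*

$$G(f_t)-G(g)\le\|g-H_{S_t}g\|_\infty\sum_{z\in Z}a_t(z).\tag{9}$$

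*Proof.* The interval $I$ contains zero, so $g$ takes its values in $I$. We may therefore use $v'=g|_{S_t}$ in Eq. (5). With $u=g-H_{S_t}g$, convexity gives

$$G(f_t)-G(g)\le\langle\nu_t,f_t-g\rangle\le\langle\nu_t,H_{S_t}g-g\rangle\le\sum_x|\nu_t(x)|\,|u(x)|.$$

By Eq. (3) and a union bound,

$$|u(x)|\le\|u\|_\infty\,\mathbb P_x(\tau_Z<\tau_{S_t})\le\|u\|_\infty\sum_{z\in Z}\mathbb P_x(z\in R_{S_t}).$$

Substituting this proves Eq. (9). □

**Theorem 2.** *(Instance optimality) For every $P$, $y$, $N\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 returns a set $S$ with $|S|\le320N/\varepsilon$. In setting (U),*

$$\min_v\|y-H_Sv\|_\infty\le(1+\varepsilon)\,\sigma_N,\qquad\|y-H_Sy\|_\infty\le2(1+\varepsilon)\,\sigma_N.\tag{10}$$

*In setting (C),*

$$\operatorname{val}(S)\le\mathrm{OPT}_N+\varepsilon.\tag{11}$$

*Proof.* The size bound is Theorem 1 with $\theta=\varepsilon/(10N)$. Let $g=H_Zv$ attain $\mathrm{OPT}_N$, with $|Z|\le N$. Call stage $t$ *bad* if $G(f_t)>(1+\varepsilon)\sigma_N$ in (U), or if $G(f_t)>\mathrm{OPT}_N+\varepsilon$ in (C). We claim that every bad stage has

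$$\sum_{z\in Z}a_t(z)\ge\varepsilon/6.\tag{12}$$

1) In (C), both $g$ and $H_{S_t}g$ take values in $[0,1]$. The norm in Eq. (9) is at most one, and Eq. (12) follows.

2) In (U), we have $H_{S_t}f_t=f_t$, so $g-H_{S_t}g=(g-f_t)-H_{S_t}(g-f_t)$. Its norm is at most $2\|g-f_t\|_\infty\le2(G(f_t)+\sigma_N)$. Lemma 2 now gives

$$\sum_{z\in Z}a_t(z)\ge\frac{G(f_t)-\sigma_N}{2(G(f_t)+\sigma_N)}\ge\frac{\varepsilon}{2(2+\varepsilon)}\ge\frac\varepsilon6.$$

Next we bound the total weight. With $q=p_t/\|p_t\|_1$, Theorem 1 yields

$$\frac{\|p_{t+1}\|_1}{\|p_t\|_1}=1+\sum_x|\nu_t(x)|\ \mathbb E_x\,q(R_{S_t})\le1+\theta.$$

Hence $\|p_{T+1}\|_1\le ne^{\theta T}$.

Suppose all $T$ stages are bad. By Eq. (12), some $z\in Z$ has $\sum_ta_t(z)\ge T\varepsilon/(6N)$. Since $a_t(z)\in[0,1]$ and $1+a\ge2^a$ on $[0,1]$,

$$2^{T\varepsilon/(6N)}\le p_{T+1}(z)\le n\,e^{T\varepsilon/(10N)}.$$

As $\frac{\ln2}{6}-\frac1{10}>\frac1{70}$, this forces $T<70N\varepsilon^{-1}\ln n$, a contradiction. So some stage is not bad, and the output is at least as good. This proves Eq. (11) and the first part of Eq. (10).

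Finally, let $f$ attain $\operatorname{val}(S)$ in (U). Then $y-H_Sy=(y-f)-H_S(y-f)$, whose norm is at most $2\operatorname{val}(S)$. □

**Remarks:** Every quantity used by the teacher is computed from hitting probabilities, and so from linear systems. In (U), and for top-$k$ objectives with piecewise linear losses, training and its certificate form a primal-dual pair of linear programs. For rational inputs, Algorithm 1 then takes time polynomial in the input size and $1/\varepsilon$. For other objectives it needs $T$ convex solves with certificates.

In the kernel case, the range of $H_Z$ is spanned by the columns of $K$ indexed by $Z$. So Eq. (10) compares the output with the best $N$-term uniform approximation from the columns of $K$, however strongly those columns are correlated.

The curriculum follows the broad-to-concentrated pattern proposed for MCL at two levels. The weights $p_t$ start uniform and then gather along the walks of hard samples. Within each stage, the selection region loses at least three quarters of its weight per iteration, while the target density of selected samples doubles.

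### 2.3 A Nested Curriculum with Few Stages

Algorithm 1 chooses a new training set at each of its $T$ stages. We now give a curriculum that only adds samples, always uses their true labels, and reduces the error geometrically from one stage to the next.

The batch rule is a form of the stable lotteries of Cheng et al. (2019), with paths as voters and first-visit orders as rankings. We derive the version we need from Lemma 1.

**Lemma 3.** *For every path law $\Pi$, set $S$ and integer $b\ge1$, one can use $J=\lceil b\ln n\rceil$ greedy maximizations to draw a random set $A$ with $|A|\le b$ and*

$$\mathbb E_A\,\Pi(z\in R_{S\cup A})\le5/b\quad\text{for every }z\in V.\tag{13}$$

*Proof.* Start with $p\equiv1$. In iteration $j$, let $A_j$ be the greedy set of Lemma 1 for $q=p/\|p\|_1$. Put $c_j(z)=\Pi(z\in R_{S\cup A_j})$, and multiply $p(z)$ by $1+c_j(z)$. By Lemma 1, the total weight grows by a factor of at most $1+2/b$. Therefore $2^{\sum_jc_j(z)}\le ne^{2J/b}$ for every $z$, and

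$$\frac1J\sum_jc_j(z)\le\frac3{b\ln2}\le\frac5b.$$

Choose $A$ uniformly from $A_1,\dots,A_J$. □

Fix a test distribution $\mu$ on $V$, and start the walk from $\mu$. Let $S_0=\emptyset$ and $W_0\equiv\|y\|_\infty$. For $t\ge1$, define the hardness of a path as the largest error on it before it meets the training set,

$$W_t=\max_{x\in R_{S_t}}\big|(y-H_{S_t}y)(x)\big|,\tag{14}$$

with value zero if $R_{S_t}$ is empty. Let $\Pi_t$ be the law of the walk reweighted in proportion to $W_t^2$. The teacher draws $A$ from Lemma 3 for $\Pi_t$ and $S_t$, and sets $S_{t+1}=S_t\cup A$. If $W_t=0$ almost surely, it adds nothing.

Since $W_0$ is constant, the first batch is chosen for diversity alone. To compute probabilities under $\Pi_t$, we enlarge the state of the walk. The new state records the running maximum in Eq. (14), and whether $z$, the set $S_t\cup A$, or neither has been reached first. This chain has $O(n^2)$ states, so each stage takes polynomial time.

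**Theorem 3.** *(Exponential learning curve) For every $P$, $y$, $\mu$, $b$ and $T$, the nested curriculum has $|S_T|\le bT$. For every integer $1\le N\le b/320$,*

$$\Big(\mathbb E\,\|y-H_{S_T}y\|_{L^2(\mu)}^2\Big)^{1/2}\le20\,\sigma_N+\Big(\frac{80N}{b}\Big)^{T/2}\|y\|_\infty.\tag{15}$$

*Proof.* Write $\sigma=\sigma_N$, and let $g=H_Zv$ satisfy $|Z|\le N$ and $\|y-g\|_\infty=\sigma$. First fix the teacher's choices $S=S_t$ and $S'=S_{t+1}$. Put

$$u=g-H_Sg,\qquad u'=g-H_{S'}g=u-H_{S'}u.$$

The functions $u$ and $u'$ differ from the corresponding residuals of $y$ by at most $2\sigma$. In particular, $|u|\le M:=W_t+2\sigma$ on $R_S$, and $u=0$ on $S$.

Let $\mathcal F_s$ be the filtration of the walk and let $E=\{\tau_Z<\tau_{S'}\}$. Consider the martingale $Y_s=\mathbb E[M\mathbf 1_E\mid\mathcal F_s]$. We claim that

$$|u'(X_s)|\le2Y_s\quad\text{for all }s<\tau_{S'}.\tag{16}$$

Here and below, functions are read as zero after killing and at an infinite hitting time. For any stopping time $\rho$, on the event $\{\rho<\tau_{S'}\}$, the strong Markov property gives

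$$|u'(X_\rho)|=\big|\mathbb E[u(X_\rho)-u(X_{\tau_{S'}})\mid\mathcal F_\rho]\big|\le2\,\mathbb E[M\mid\mathcal F_\rho].\tag{17}$$

1) If $\tau_Z\le s<\tau_{S'}$, then $E$ is known at time $s$ to have occurred. Eq. (17) with $\rho=s$ gives Eq. (16).

2) If $s<\min(\tau_Z,\tau_{S'})$, then Eq. (3) gives $u'(X_s)=\mathbb E[u'(X_{\tau_Z})\mathbf 1_E\mid\mathcal F_s]$. Apply Eq. (17) with $\rho=\tau_Z$. Since $E\in\mathcal F_{\tau_Z}$, the tower property gives Eq. (16).

It follows that $W_{t+1}\le2\sigma+2\sup_sY_s$. Doob's maximal inequality states that $\|\sup_sY_s\|_2\le2\|M\mathbf 1_E\|_2$. With norms taken over the walk, we obtain

$$\|W_{t+1}\|_2\le10\sigma+4\|W_t\mathbf 1_E\|_2.\tag{18}$$

On $E$, some $z\in Z$ lies in $R_{S'}$. Averaging over the new batch and using Lemma 3,

$$\mathbb E_A\|W_t\mathbf 1_E\|_2^2=\|W_t\|_2^2\ \mathbb E_A\Pi_t(E)\le\frac{5N}{b}\,\|W_t\|_2^2.$$

If $W_t=0$ almost surely, the left and right sides both vanish.

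Let $e_t=(\mathbb E\|W_t\|_2^2)^{1/2}$, where the expectation is over all choices of the teacher. Eq. (18) and Minkowski's inequality give

$$e_{t+1}\le10\sigma+(80N/b)^{1/2}e_t.$$

The coefficient of $e_t$ is at most $1/2$, and $e_0=\|y\|_\infty$. So $e_T$ is bounded by the right side of Eq. (15). Finally, $W_T$ dominates the error at $X_0\sim\mu$. □

**Remarks:** The teacher needs no knowledge of $\sigma_N$. With $b=320N$ and a budget of $m=bT$ samples, the last term of Eq. (15) is $2^{-m/(320N)}\|y\|_\infty$. With $T=1$, the selection uses no labels, and the square of that term is of order $N/m$. Proposition 3 shows that this slower rate is the best possible without labels.

## 3 LOWER BOUNDS

All instances in this section are undirected graphs, some with ground weights. We first show that the size bound of Theorem 2 has the right order.

**Theorem 4.** *(Optimal overhead) Fix $0<\varepsilon\le1/12$. Unless P = NP, no polynomial-time algorithm always returns a set $S$ with $|S|\le N/(4\varepsilon)$ and $\operatorname{val}(S)\le(1+\varepsilon)\sigma_N$ in setting (U). The same holds for the guarantee in Eq. (11) in setting (C).*

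*Proof.* Dinur et al. (2005) prove that, for every fixed integer $r\ge3$ and every $\gamma>0$, it is NP-hard to approximate minimum vertex cover in $r$-uniform hypergraphs within $r-1-\gamma$. Take $r=\lfloor1/(2\varepsilon)\rfloor$, so that $\varepsilon\le1/(2r)$ and $1/(4\varepsilon)\le r-2$.

Given such a hypergraph with $m$ edges, create one sample for each vertex and one for each edge. A vertex sample has label $0$ and ground weight $1$. An edge sample has label $1+1/r$ and ground weight $0$, and is joined to each of its $r$ vertices with weight $1/(7rm)$. A walk at a vertex sample survives its next step with probability at most $1/(7r)$. In both settings, let $G(f)=\|y-f\|_\infty$.

Train on a vertex cover with all training labels equal to one. Every prediction lies in $[0,1]$, and every edge sample receives at least $1/r$. So every vertex cover has value at most one.

Conversely, suppose $\operatorname{val}(S)\le1+\varepsilon$. The optimal training labels are then at most $3$ in absolute value. If an edge sample and all its vertices were outside $S$, its prediction would be at most $3/(7r)$. Its error would exceed $1+1/(2r)$, which is impossible. Replacing each edge sample in $S$ by one of its vertices therefore gives a vertex cover of size at most $|S|$.

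Run the supposed algorithm for each $N\le n$, and keep the smallest vertex cover obtained in this way. This approximates the minimum cover within $1/(4\varepsilon)\le r-2$. □

The next two propositions separate the roles of hardness and diversity. In the first, the student uses true labels, and $K$ is the kernel from Section 2.

**Proposition 2.** *For every $n\ge3$ and $0<\delta\le1/4$, there is an instance with $\sigma_1\le\delta$ that has the following properties.*

*(i) Suppose a teacher starts from the empty training set and repeatedly builds a new one, or extends the old one, by greedy maximization of*
$$\sum_{x\in A}|y(x)-f(x)|+\lambda\log\det(\mathrm{Id}+K_{AA}),$$
*where $f$ is the current predictor. For any schedule of $\lambda\ge0$, the maximum error stays at least $3/4$ as long as its sets have fewer than $n/2$ samples.*

*(ii) A uniformly random set of $m\le n-2$ samples has maximum error at least $3/4$ with probability at least $1-m/n$.*

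*(iii) Every set of at most $n-2$ samples has maximum error at least $2\delta$, and a single sample attains $2\delta$.*

Appendix 4.2 contains the proof. The case $\lambda=0$ is selection by hardness alone. The case $\lambda>0$ shows that the choice of diversity function matters. Part (iii) shows that the factor $2$ in Eq. (10) cannot be lowered.

**Proposition 3.** *There is a constant $c>0$ with the following property. Let $3\le N\le m$ and $\ell\ge1$, and consider the path with $4m\ell+1$ samples and uniform $\mu$. For every label-independent, possibly random, choice of at most $m$ samples, there are labels in $[0,1]$ with $\sigma_N=0$ for which the expected mean squared error is at least $cN/m$. This holds even if the training labels are refitted.*

Appendix 4.3 contains the proof. On these same instances, Theorem 3 gives an error that is exponentially small in $m/N$.

Finally, the minimax criterion is essential to the relative guarantee with true labels. Its analogue for the average loss is intractable.

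**Proposition 4.** *Fix $0<\gamma<1$, and let the student use true labels. Unless P = NP, no polynomial-time algorithm always finds at most $n^{1-\gamma}N$ samples whose mean squared error over the pool is within a factor $n^{1-\gamma}$ of that of the best $N$ samples.*

Appendix 4.4 contains the proof. This is consistent with Theorem 3, whose benchmark is a maximum error, and with Eq. (11), which is additive and refits the labels.

## 4 APPENDIX

### 4.1 PROOF OF PROPOSITION 1

*Proof.* The norm bound is immediate from Eq. (2). If $S\subseteq S'$, then $\tau_{S'}\le\tau_S$, and the strong Markov property at $\tau_{S'}$ gives $H_{S'}H_S=H_S$.

Consequently $H_{S\cup Z}$ fixes both $g=H_Zv$ and $H_Sg$, so $u=H_{S\cup Z}u$. Since $u$ vanishes on $S$, only paths with $\tau_Z<\tau_S$ contribute to $H_{S\cup Z}u$. This is Eq. (3). □

### 4.2 PROOF OF PROPOSITION 2

*Proof.* Take a star with $n-1$ leaves and edge weights $\eta=1/(8n)$. The hub has ground weight $1$ and label $1-\delta$. Each leaf has ground weight $0$ and label $1+\delta$. An unselected leaf always has the same prediction as the hub. Training on the hub with label $1$ shows that $\sigma_1\le\delta$.

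If $S$ consists of leaves, the prediction at the hub is

$$\alpha=\frac{|S|\eta(1+\delta)}{1+|S|\eta}<\frac14.$$

An unselected leaf then has error $1+\delta-\alpha\ge3/4$, while the hub has the smaller error $1-\delta-\alpha>0$. If $S$ contains the hub, an unselected leaf has error exactly $2\delta$. This proves (ii) and (iii).

For (i), consider the centered Gaussian field with covariance $K$. The gain in $\log\det(\mathrm{Id}+K_{AA})$ from adding $x$ is $\log(1+s_x)$, where $s_x$ is the variance at $x$ given observations on $A$ with independent unit noise. The field at a leaf equals the field at the hub plus an independent variable of variance $1/\eta$. Hence a leaf outside $A$ has a larger gain than the hub.

Suppose the previous training set and the partial new set consist of leaves. By the size restriction, some leaf lies in neither. It beats the hub in both error and gain, so the next greedy choice is not the hub. By induction, the hub is never selected. □

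### 4.3 PROOF OF PROPOSITION 3

*Proof.* Use unit edge weights and no ground weights. Divide the path into $2m$ consecutive intervals of $2\ell$ edges each. Choose $\lfloor N/3\rfloor$ of them uniformly at random. On each chosen interval, let $y$ be the tent function that equals $0$ at the ends and $1$ at the midpoint. Set $y=0$ elsewhere. Training on the ends and midpoints of the chosen intervals reproduces $y$, so $\sigma_N=0$.

A set of at most $m$ samples misses the interiors of at least $m$ intervals. It is independent of $y$, so in expectation at least $\lfloor N/3\rfloor/2$ of these intervals carry a tent. On such an interval the prediction is affine, whatever the training labels are.

By symmetry, the best affine fit to a tent is constant, and its total squared error is at least $c_0\ell$ for an absolute constant $c_0>0$. Each sample lies in at most two intervals. The expected mean squared error is therefore at least

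$$\frac{\lfloor N/3\rfloor\,c_0\ell}{4(4m\ell+1)}\ \ge\ \frac{cN}{m}.$$

Some fixed choice of the tents attains this bound. □

### 4.4 PROOF OF PROPOSITION 4

*Proof.* We reduce from exact cover by 3-sets, which is NP-complete (Garey & Johnson, 1979). Suppose there are $3N$ elements and $s$ sets, and that element $e$ lies in $d_e\ge1$ sets. Put $M=3N+s\ge4$ and $Q=M^{\lceil7/\gamma\rceil}$.

Create one sample for each set, with label $1$ and ground weight $1$. Create $Q$ copies of each element $e$, with label $1/d_e$ and ground weight $0$. The pool has size $n=s+3NQ\le MQ$, so $n^{1-\gamma}\le Q/M^6$. Join each copy of $e$ to the sets containing $e$, with weight $n^{-2}$.

A walk at a set sample survives its next step with probability at most $1/n$. So if the training set includes $c_e$ of the sets containing $e$, then each unselected copy of $e$ has a prediction within $1/n$ of $c_e/d_e$.

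If an exact cover exists, training on its $N$ sets gives total squared error at most $s+1\le M$. The supposed algorithm then returns at most $Q/M^5\le Q/2$ samples, with total squared error at most $Q/M^5$.

Suppose this output had $c_e\ne1$ for some $e$. At least $Q/2$ unselected copies of $e$ would each have error at least $1/s-1/n\ge1/(2s)$. The total squared error would be at least $Q/(8M^2)>Q/M^5$, a contradiction. Hence the output contains an exact cover whenever one exists, and this decides the instance in polynomial time. □
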